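# FRACTIONAL MATCHINGS AND THE LINKS USED BY HETEROGENEOUS SPECTRAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

*Abstract:* A heterogeneous network has several kinds of links, and the spectral algorithms of Sengupta and Chen (2015) were designed to draw on all of them. This article asks which kinds actually decide the cluster of a node. We consider blockmodels with fixed parameters and diverging, sublinear expected degrees (above $\log N$ if there is no regularization), and keep one eigenvector per nonzero population eigenvalue. Suppose the block matrix has the largest rank its zero pattern allows. Then a kind of link that lies in no maximum fractional matching of the graph of node types enters the limiting decision rule only through degrees, however the links are weighted. In almost every stochastic blockmodel, all other kinds enter the rule directly. We also find the exact misclustering exponent of the regularized algorithm under the stochastic blockmodel. In balanced homophilic models of full rank with two node types, the exponent never exceeds that of the best single kind of link, and it can be strictly smaller than that of homogeneous clustering. In such a model for users and events, it does not depend on the friendships between users at all.

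*Key words and phrases:* Community detection, error exponent, fractional matching, heterogeneous network, regularized spectral clustering, relative gain array, stochastic blockmodel.

## 1. Introduction

Relational data often involve more than one sort of entity. A social platform records users and events, while a bibliography records authors, papers and conferences (Sun and Han (2012)). Each kind of link in such a *heterogeneous network* offers separate evidence about the community of a node. The main reason for analyzing the whole network is to combine this evidence.

Sengupta and Chen (2015) introduced blockmodels for these networks, together with two algorithms, Het-SC and Het-RSC. Both compute leading eigenvectors of the Laplacian of the whole network and then run $K$-means within each node type. Building on Rohe, Chatterjee, and Yu (2011) and Qin and Rohe (2013), they proved consistency. They left open whether the algorithms are provably superior to homogeneous clustering.

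There is a prior question. Every link is supplied to the algorithm, but which links determine its output? Consider their motivating example, in which users are linked to friends and to the events they attend. One would expect a user's cluster to reflect both friendships and attendance. We show that, in a balanced model for this network, the misclustering exponent for users is exactly the one obtained from attendance alone. This is so even when the friendships by themselves would classify every user correctly.

The general answer is combinatorial. Form a graph whose vertices are the node types and whose edges are the kinds of links. For a generic blockmodel, the algorithms use exactly those kinds that lie in a maximum fractional matching of this graph. In balanced models of full rank, the coefficients given to the kinds of links form a signed fractional matching themselves. These coefficients need not reflect how informative the links are, and some can be negative.

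These facts are invisible in bounds on the total eigenvector error, so we need a node-by-node analysis. Abbe et al. (2020) linearized the eigenvectors of the adjacency matrix at logarithmic degrees by leaving out one node at a time. Deng, Ling, and Strohmer (2021) treated the Laplacian with two blocks, and Su, Wang, and Zhang (2020) gave sufficient conditions for exact recovery with regularization. The closest result on error rates is that of Zhang (2023). It gives the exact exponent of an eigenvalue-weighted adjacency method, in sparse models with one within-block and one between-block probability. We borrow the leave-one-out method, and the use of high-order $\ell_p$ norms from Abbe, Fan, and Wang (2022). Our exponent covers the regularized Laplacian with a general block matrix, at degrees that diverge arbitrarily slowly. The relation between matchings and zeros of an inverse matrix is classical (Dulmage and Mendelsohn (1958); Godsil (1985)). To our knowledge, its role in spectral clustering has not been noticed.

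Section 2 introduces the graph theoretic notation, Section 3 the models, and Section 4 the algorithms. Section 5 identifies the links that are used. Section 6 derives error exponents and compares heterogeneous with homogeneous clustering. Section 7 gives examples, and Section 8 closes with a discussion. Proofs are in the Appendix.

## 2. Graph Theoretic Notation

A network has $N$ nodes, each of one of $T$ known types. Its *schema* is the graph on $\{1,\ldots,T\}$ in which $s$ and $t$ are adjacent if nodes of these types can be linked. An edge $\{s,t\}$ of the schema is a *link kind*. Loops are allowed, and represent links within a type. We assume that every type belongs to some link kind.

**Definition 1.** A *fractional matching* of the schema is a collection of edges, loops and odd cycles, no two of which share a type. Its size is the number of types it covers, and $\nu$ denotes the maximum size. A link kind is *active* if it belongs to a fractional matching of size $\nu$, and *inactive* otherwise.

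For a matrix $Y$, we write $Y_i$ for its $i$th row, $Y'$ for its transpose and $Y^+$ for its Moore–Penrose inverse. The spectral and Frobenius norms are $\|Y\|$ and $\|Y\|_F$, and $|y|$ is the Euclidean norm of a vector.

## 3. Blockmodels on a Given Schema

### 3.1. General model

Each type is divided into $K\ge2$ blocks, giving $TK$ *sub-blocks*. Sub-block $a$ has $\pi_aN$ nodes, where $\pi_a>0$, and $a(i)$ is the sub-block of node $i$. Distinct nodes $i$ and $j$ are linked independently with probability
$$\frac dN\,\theta_i\theta_j\,P(a(i),a(j)).$$
The symmetric matrix $P$ consists of $K$-by-$K$ blocks $P_{st}$. The entries of $P_{st}$ are positive if $\{s,t\}$ is a link kind, and zero otherwise. We use the same block notation for other $TK$-by-$TK$ matrices.

With degree parameters $\theta_i\in[\theta_{\min},1]$, this is the heterogeneous degree-corrected blockmodel (Het-DCBM). When all $\theta_i=1$, it is the heterogeneous stochastic blockmodel (Het-SBM). The quantities $T$, $K$, $\pi$, $P$ and $\theta_{\min}>0$ stay fixed as $N\to\infty$, while $d=d_N$ sets the order of the degrees.

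### 3.2. Balanced model

The *balanced model* is the Het-SBM in which all sub-blocks of type $s$ have the same proportion $\rho_s$, and
$$P_{st}=p_{st}\mathbf 1_K\mathbf 1_K'+r_{st}I_K,\qquad p_{st}>0,\quad r_{st}\ge0,$$
for each link kind. The number $r_{st}$ measures homophily. For $T=2$, this is the form of probability matrix simulated by Sengupta and Chen (2015).

## 4. Spectral Clustering and Regularized Spectral Clustering

An analyst may try to emphasize some link kinds over others. To allow for this, we give links of kind $\{s,t\}$ a fixed weight $h_{st}\in(0,1]$. Let $A$ be the weighted adjacency matrix and $D$ the diagonal matrix of its row sums. Define $Q$ by $Q_{st}=h_{st}P_{st}$, and let $m$ be its rank. The regularizer is $\tau=\tau_0d$ for a fixed $\tau_0\ge0$, and $D_\tau=D+\tau I$.

**Heterogeneous Regularized Spectral Clustering Algorithm (Het-RSC)**

1. Form $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$.
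2. Let the columns of $X$ be orthonormal eigenvectors for the $m$ eigenvalues of $L_\tau$ of largest magnitude.
3. Scale every nonzero row of $X$ to length one.
4. Within each type, partition the rows so as to minimize the $K$-means objective.

**Het-SC** takes $\tau=0$ and omits Step 3. With unit weights and nonsingular $P$ we have $m=TK$, and these are the algorithms of Sengupta and Chen (2015). When $m<TK$, we leave out the eigenvectors whose population eigenvalues are zero. For $T=1$ we obtain the homogeneous algorithms Hom-SC and Hom-RSC.

## 5. The Links Used by Heterogeneous Spectral Clustering

Let $\mathcal A(i,j)=(d/N)\theta_i\theta_jQ(a(i),a(j))$, and define $\mathcal D_\tau$ and $\mathcal L_\tau$ from $\mathcal A$ as $D_\tau$ and $L_\tau$ were defined from $A$. Put
$$\omega_a^2=\frac dN\sum_{i\in a}\frac{\theta_i^2}{\mathcal D_\tau(i,i)},\qquad B(a,b)=\omega_aQ(a,b)\omega_b,\qquad \Pi=BB^+.$$
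The matrices $B$ and $\mathcal L_\tau$ have the same nonzero eigenvalues. If $Q$ is nonsingular, then $\Pi=I$. The *score* of node $i$ for sub-block $b$ is
$$S(i,b)=\sum_jA(i,j)\,\frac{\theta_j}{\omega_{a(j)}\mathcal D_\tau(j,j)}\,B^+(a(j),b).\tag{5.1}$$
It is a linear function of the links of $i$, with nonrandom coefficients. We make two assumptions.

**(A1)** $d\to\infty$ and $d/N\to0$. If $\tau_0=0$, the expected number of links at every node is at least $(1+c)\log N$ for some constant $c>0$.

**(A2)** No two rows of $Q$ belonging to the same type are proportional.

Assumption (A2) is automatic when $Q$ is nonsingular.

**Theorem 1.** *Suppose (A1) and (A2) hold, and fix $\epsilon>0$ and $\beta>0$. With probability tending to one, the clusters can be labeled so that the following holds for all but at most $Ne^{-\beta d}$ nodes $i$. Among the sub-blocks $b$ of its own type, node $i$ is assigned to one that comes within $\epsilon$ of maximizing*
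$$\frac{S(i,b)}{\sqrt{\Pi(b,b)}}\qquad\text{for Het-RSC under the Het-DCBM,}\tag{5.2}$$
$$2\sqrt{\frac{d}{\pi_bD(i,i)}}\,S(i,b)-\frac{\Pi(b,b)}{\pi_b}\qquad\text{for Het-SC under the Het-SBM.}\tag{5.3}$$

**Remark 1.** Since $\beta$ is arbitrary, the exceptional fraction is smaller than any exponential in $d$. The rule therefore describes the rare misclustered nodes as well as the typical ones.

By (5.1), links to type $s$ enter the scores of a type $t$ node through the block $B^+_{st}$ of $B^+$. The next result determines when that block vanishes.

**Theorem 2.** *The rank of $Q$ satisfies $m\le K\nu$.*

*(a) If $m=K\nu$, then $B^+_{st}=0$ for every inactive link kind. The blocks $B^+_{st}$ of the active kinds, and the blocks $\Pi_{tt}$, are functions of the active blocks of $B$ alone.*

*(b) Consider the Het-SBM with given schema, proportions, weights and $\tau_0$. For Lebesgue-almost every $P$, we have $m=K\nu$, (A2) holds, and $B^+_{st}$ is nonsingular for every active link kind.*

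**Remark 2.** In case (a), an inactive kind enters (5.2) only through the expected degrees. It enters (5.3) through these and the total degree of the node. The blocks to which a node's inactive links lead play no part, and no choice of the weights or of $\tau_0$ changes this. In case (b), every active kind at type $t$ enters every comparison between two blocks of that type.

## 6. Error Exponents

### 6.1. General model

Under the Het-SBM, the quantities $\omega$, $B$ and $\Pi$ do not depend on $N$. Take distinct sub-blocks $a,b$ of type $t$. For a sub-block $c$ of an adjacent type $s$, set
$$u^{ab}_c=\frac{h_{st}\,\omega_c}{\pi_c}\left\{\frac{B^+(c,a)}{\sqrt{\Pi(a,a)}}-\frac{B^+(c,b)}{\sqrt{\Pi(b,b)}}\right\}.$$
Summing over such $c$, define
$$I_t=\min_{a\ne b}\ \sup_{x\ge0}\ \sum_c\pi_cP(a,c)\left(1-e^{-xu^{ab}_c}\right).\tag{6.1}$$
Let $\mathcal E_t$ be the set of misclustered nodes of type $t$, under the best labeling of the clusters.

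**Theorem 3.** *Suppose (A1) and (A2) hold. Consider Het-RSC under the Het-SBM, or Het-SC under a balanced model with $Q$ nonsingular. Then $I_t>0$, and the following hold.*

*(a) If $\limsup dI_t/\log N<1$, then $|\mathcal E_t|=N\exp\{-(I_t+o_P(1))d\}$.*

*(b) If $\liminf dI_t/\log N>1$, then $\mathcal E_t$ is empty with probability tending to one.*

### 6.2. Balanced model

Suppose the model is balanced and $Q$ is nonsingular. Let $R$ be the $T$-by-$T$ matrix with entries $h_{st}r_{st}$ on the link kinds and zeros elsewhere. Then $R$ is nonsingular, and the $(s,t)$ block of $Q^{-1}$ is $R^{-1}(s,t)I_K$ plus a multiple of $\mathbf 1_K\mathbf 1_K'$. Define
$$g_{st}=R(s,t)R^{-1}(s,t),\qquad\text{so that}\qquad g_{st}=g_{ts},\quad\sum_sg_{st}=1.\tag{6.2}$$
Let $n_i(s,k)$ count the links from $i$ to block $k$ of type $s$. If all $r_{st}>0$, maximizing either (5.2) or (5.3) for a node of type $t$ amounts to maximizing over $k$
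$$\sum_sg_{st}\,\frac{n_i(s,k)}{d\rho_sr_{st}},$$
where $s$ runs over the types adjacent to $t$. Each fraction favors the true block by an expected margin that tends to one. Thus $g_{st}$ is the share of the decision given to the kind $\{s,t\}$.

By (6.2), every type has one unit to distribute, and the two ends of a link kind must give it the same share. In process control, $g$ is called the relative gain array of $R$ (Bristol (1966)). Inverting $R$ in this way is also the principle of the decorrelating detector of Lupas and Verdú (1989).

Formula (6.1) now reads
$$I_t=\sup_{x\ge0}\sum_s\psi_{ts}\!\left(\frac{x\,h_{st}R^{-1}(s,t)}{\rho_s}\right),\tag{6.3}$$
where
$$\psi_{ts}(y)=\rho_s\left\{(p_{st}+r_{st})(1-e^{-y})+p_{st}(1-e^y)\right\}.$$
The function $\psi_{ts}$ is negative for $y<0$. Its unique maximizer is $\frac12\log(1+r_{st}/p_{st})$, and its maximum is
$$I_{ts}=\rho_s\left(\sqrt{p_{st}+r_{st}}-\sqrt{p_{st}}\right)^2.$$
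When $r_{st}>0$, this is the exponent (6.1) for the sub-network of kind $\{s,t\}$ alone, measured in the same unit $d$. In particular, $I_{tt}$ is the exponent of homogeneous clustering. The sum $I_t^*=\sum_sI_{ts}$ is the Chernoff exponent of the likelihood ratio test that knows the blocks of all other nodes. Clearly $I_t\le I_t^*$.

**Theorem 4.** *Consider a balanced model with $Q$ nonsingular and arbitrary weights.*

*(a) If $\{s,t\}$ is the only active kind at type $t$, then $I_t=I_{ts}$. This applies whenever type $s$ is adjacent only to $t$. If the schema is a forest, every type has only one active kind.*

*(b) If $T=2$, then $I_t\le\max_sI_{ts}$ for both types. If also $R(1,1)R(2,2)>R(1,2)^2>0$, then $I_t<I_{tt}$ for both types.*

*(c) Suppose the schema is connected and all $r_{st}>0$. If $I_t=I_t^*$ for every $t$, then $\rho_t\sum_s\rho_sr_{st}\log(1+r_{st}/p_{st})$ is the same for every $t$.*

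*(d) The shares $g_{st}$ are nonnegative for every nonsingular $R$ that is positive on the link kinds if and only if all permutations of the types that map each type to an adjacent one have the same sign.*

**Remark 3.** Parts (a) and (b) show that heterogeneous clustering is not superior to homogeneous clustering in general, and (6.3) determines when it has the larger exponent. The condition in (c) does not involve the weights. When it fails, no weighting makes the algorithm efficient for all types.

**Remark 4.** A negative share means that a homophilic link to a block counts as evidence *against* that block. The condition in (d) says that the permanent of the adjacency matrix of the schema equals the absolute value of its determinant. This property is familiar from Pólya's permanent problem (Robertson, Seymour, and Thomas (1999)).

## 7. Examples

### 7.1. User-event network

Let users be type 1 and events type 2, with link kinds $\{1,1\}$ for friendship and $\{1,2\}$ for attendance. The only fractional matching of size two is the edge $\{1,2\}$, so friendship is inactive.

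For a numerical case, take $K=2$, $\rho_1=\rho_2=1/4$, $d=\log N$, and
$$P_{11}=\begin{pmatrix}16&1\\1&16\end{pmatrix},\qquad P_{12}=\begin{pmatrix}9&4\\4&9\end{pmatrix}.$$
Assumption (A1) holds for the full network and for the friendship network. Here $I_{11}=9/4$, while $I_1=I_{12}=1/4$. Hom-SC on the friendships therefore classifies every user correctly, with probability tending to one. Het-SC and Het-RSC on the full network miscluster $N^{3/4+o_P(1)}$ users. They continue to do so if 16 is replaced by any larger constant, or if attendance is given any fixed positive weight.

### 7.2. Three mutually linked types

Consider a balanced model whose schema is a triangle without loops, with all $r_{st}>0$. Then (6.2) forces $g_{st}=1/2$ on each edge, so a nearly useless link kind receives the same share as an excellent one. Inserting $\psi_{ts}(y)\le\rho_s(r_{st}y-p_{st}y^2)$ in (6.3) gives $I_1\le\rho_3r_{13}^2/p_{13}$. Thus $I_1\to0$ as $r_{13}\to0$, however large $I_{12}$ may be.

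### 7.3. Bibliographic networks

The author-paper-conference schema is a path. It has $\nu=2$, and both link kinds are active. Citations between papers add a loop at the middle type, and this loop is inactive.

Suppose instead that co-authorship links are added, and modeled as a separate link kind. The loop at the authors and the paper-conference edge then form the only fractional matching of size three. The author-paper links become inactive. In a nonsingular balanced model, authors are now clustered with exactly the exponent of the co-authorship network.

## 8. Discussion

In the regime studied here, the schema determines which links heterogeneous spectral clustering uses, and this can be read off before any data are seen. The cause is that orthonormal eigenvectors, compared in Euclidean distance, apply the inverse of the block matrix to the link counts. A natural remedy is to finish with a likelihood-based assignment, as in Abbe and Sandon (2015), Gao et al. (2017) and Zhou (2026).

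Our results require all $m$ population eigenvalues to stand clear of the noise, as does the consistency theory of Sengupta and Chen (2015). They do not contradict the gains reported in that paper for networks of 450 nodes. For instance, its first simulation includes within-type homophily 0.15 and between-type homophily 0.10. There the expected adjacency matrix has an eigenvalue near 3.2, while the noise has norm near 19. We have not treated that intermediate regime, unbounded degree parameters, or types with a vanishing share of the nodes.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Throughout, $c$ and $C$ are positive constants that depend only on the fixed parameters. Write $D_i=D(i,i)$. Let $U$ be the $N$-by-$TK$ matrix with
$$U(i,a(i))=\frac{\theta_i}{\omega_{a(i)}}\sqrt{\frac{d}{N\mathcal D_\tau(i,i)}}$$
and zeros elsewhere. Then $U'U=I$ and $\mathcal L_\tau=UBU'$. The nonzero entries of $U$ are of exact order $N^{-1/2}$.

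The $\omega_a$ lie in a compact subset of $(0,\infty)$, and $B$ has constant rank. Hence the nonzero eigenvalues of $B$ and the numbers $\Pi(a,a)$ are bounded away from zero. Two rows of $\Pi$ are proportional exactly when the corresponding rows of $Q$ are. By (A2) and compactness, the unit vectors $\Pi_a/\sqrt{\Pi(a,a)}$ within a type are at least $c$ apart.

By (A1), with a Chernoff bound when $\tau_0=0$, there is $c_0>0$ such that $\min_i\mathcal D_\tau(i,i)\ge c_0d$ and, with probability tending to one, $\min_i(D_i+\tau)\ge c_0d$. We may therefore replace $L_\tau$ by
$$L=W^{-1/2}AW^{-1/2},\qquad W=\mathrm{diag}(w_i),\quad w_i=\max(D_i+\tau,\,c_0d).$$
Note that $\|L\|\le1$. Write $LX=X\Lambda$, with $\Lambda$ diagonal.

*Step 1: Concentration.* We use the following result of Le, Levina, and Vershynin (2017, Theorems 1.2 and 4.1). Let $H$ be the adjacency matrix of a graph with independent links of probability at most $Cd/N$. Then the normalized Laplacians of $H+(d/N)\mathbf 1\mathbf 1'$ and of its expectation differ by $O_P(d^{-1/2})$ in spectral norm.

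Apply this to the unweighted links of one kind, with degree matrix $D_H$. The degrees have variance $O(d)$. Hence normalizing a matrix with entries $O(d/N)$ by $D_H+dI$ rather than $ED_H+dI$ changes the result by $O_P(d^{-1/2})$ in Frobenius norm. It follows that
$$\|(D_H+dI)^{-1/2}(H-EH)(D_H+dI)^{-1/2}\|=o_P(1).$$
Since $W\succeq c(D_H+dI)$, the same holds with $W$ in place of $D_H+dI$. Sum over the link kinds with their weights. Then replace $W$ by $\mathcal D_\tau$ in $W^{-1/2}(EA)W^{-1/2}$ by the same Frobenius bound, and add the negligible diagonal of $\mathcal A$. We obtain an event $\mathcal G$, of probability tending to one, on which
$$\|L-\mathcal L_\tau\|=o(1),\qquad\frac1{Nd^2}\sum_j\{w_j-\mathcal D_\tau(j,j)\}^2=o(1).\tag{A.1}$$
On $\mathcal G$, all $o(1)$ terms below are bounded by deterministic null sequences that do not depend on the node.

Integrating the resolvents around the nonzero eigenvalues of $\mathcal L_\tau$ gives
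$$XX'=U\Pi U'+o(1),\qquad X\Lambda^{-1}X'=UB^+U'+o(1)$$
in spectral norm. Thus $X'U=O+o(1)$ for some $m$-by-$TK$ matrix $O$ with orthonormal rows, and
$$XO=U\Pi+o(1),\qquad U'X\Lambda^{-1}O=B^++o(1).\tag{A.2}$$

*Step 2: The residual.* Put
$$\Psi=\sqrt{Nd}\,W^{-1/2}X,\qquad F=\sqrt{Nd}\,\mathcal D_\tau^{-1/2}U,\qquad x_i=\frac{|(A\Psi)_i-(AF)_iU'X|}{w_i}.$$
The rows of $F$ are bounded, $S=AFB^+/d$, and $A\Psi=W\Psi\Lambda$. Since $|(AF)_i|\le Cw_i$, (A.2) gives
$$|\Psi_i|\le C(1+x_i),\qquad\Big|\Psi_iO-\frac d{w_i}S_i\Big|\le Cx_i+o(1).\tag{A.3}$$
For a matrix or vector $Y$ with $N$ rows, define $\|Y\|_{(d)}=(N^{-1}\sum_j|Y_j|^d)^{1/d}$. The next two steps show that
$$\|x\|_{(d)}=o_P(1).\tag{A.4}$$

*Step 3: Leaving out one node.* A superscript $(i)$ marks a quantity computed after deleting all links of node $i$. For $j\ne i$ we have $0\le w_j-w^{(i)}_j\le A(i,j)\le1$. Also, row $i$ of $L$ has norm at most $Cd^{-1/2}$. Hence $\|L-L^{(i)}\|\le Cd^{-1/2}$, and on $\mathcal G$ the bounds (A.1) hold for all $N$ reduced networks.

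In particular, row $i$ of $X^{(i)}$ is zero and $X^{(i)}=UU'X^{(i)}+o(1)$. With the second bound in (A.1), this shows that $\Delta^{(i)}=\Psi^{(i)}-FU'X^{(i)}$ satisfies
$$\|\Delta^{(i)}\|_F\le\eta\sqrt N\tag{A.5}$$
on $\mathcal G$, for a deterministic positive sequence $\eta\to0$. Set
$$\sigma_i=\sum_jA(i,j)|\Delta^{(i)}_j|,\qquad v_i^2=\sum_jA(i,j)|\Psi_j|^2.$$

Let $\tilde\Psi$ be $\Psi$ with row $i$ set to zero. Row $i$ of $A^{(i)}\tilde\Psi-W^{(i)}\tilde\Psi\Lambda$ is zero, and row $j\neq i$ equals
$$(w_j-w_j^{(i)})\Psi_j\Lambda-A(i,j)\Psi_i.$$
Therefore $\Xi=(W^{(i)})^{1/2}\tilde\Psi$ satisfies
$$\|L^{(i)}\Xi-\Xi\Lambda\|_F\le Cd^{-1/2}\big(v_i+\sqrt{D_i}\,|\Psi_i|\big).$$
On the orthogonal complement of the columns of $X^{(i)}$, the matrix $L^{(i)}$ has norm $o(1)$, whereas $\|\Lambda^{-1}\|\le C$. So the projection of $\Xi$ on that complement obeys the same bound. Multiplying by $(W^{(i)})^{-1/2}$, we get
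$$\tilde\Psi=\Psi^{(i)}G+E,\qquad\|E\|_F\le\frac Cd\big(v_i+\sqrt{D_i}\,|\Psi_i|\big),\tag{A.6}$$
where $G=(X^{(i)})'\Xi/\sqrt{Nd}=(X^{(i)})'X+o(1)$. The matrix $G$ is within $o(1)$ of an orthogonal matrix, and $U'X^{(i)}G=U'X+o(1)$.

We draw two conclusions from (A.6). First, it gives $v_i\le C\sqrt{D_i}+C\sigma_i+\|E\|_F$, so
$$\|E\|_F\le\frac Cd\big\{\sqrt{D_i}\,(1+|\Psi_i|)+\sigma_i\big\}.$$
Because $A(i,i)=0$,
$$(A\Psi)_i=(AF)_iU'X^{(i)}G+(A\Delta^{(i)})_iG+(AE)_i,$$
and $|(AE)_i|\le\sqrt{D_i}\,\|E\|_F$. Using (A.3) and $w_i\ge\max(D_i,c_0d)$, we find that $x_i\le o(1)+C\sigma_i/d+C(1+x_i)/d$. Hence
$$x_i\le o(1)+C\sigma_i/d.\tag{A.7}$$

Second, every row of $\Psi$ has norm at most $N^{1/d}\|\Psi\|_{(d)}$, while $\|E\|_{(d)}\le N^{-1/d}\|E\|_F$. So (A.6) gives $\|E\|_{(d)}\le C(\sqrt{D_i}/d)\|\Psi\|_{(d)}$. Let $n_i$ be the number of links at $i$, so that $\sqrt{D_i}\le n_i$. By (A.6) and (A.3),
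$$1+\|\Delta^{(i)}\|_{(d)}\le C\Big(1+\frac{n_i}d\Big)\big(1+\|x\|_{(d)}\big).\tag{A.8}$$

*Step 4: A moment bound.* Fix $i$. If (A.5) holds, let $y_j=|\Delta^{(i)}_j|/(1+\|\Delta^{(i)}\|_{(d)})$, and otherwise let $y_j=0$. These numbers are independent of the links of $i$, and we condition on them. They satisfy $\sum_jy_j^d\le N$, and at most $\eta N$ of them exceed $\sqrt\eta$.

Write $j\sim i$ if $j$ is linked to $i$, and let $k_i$ count the nodes $j\sim i$ with $y_j>\sqrt\eta$. Then
$$\xi_i:=\Big(1+\frac{n_i}d\Big)\frac1d\sum_{j\sim i}y_j\le\Big(1+\frac{n_i}d\Big)\Big(\sqrt\eta\,\frac{n_i}d+\frac{k_i}d\max_{j\sim i}y_j\Big).$$
Let $Z$ be a sum of independent Bernoulli variables with mean $\mu$. For $\lambda>0$, the inequality $z^{2d}\le(2d/\lambda)^{2d}e^{\lambda z}$ gives
$$(EZ^{2d})^{1/(2d)}\le\frac{2d}\lambda\exp\Big(\frac{\mu e^\lambda}{2d}\Big).$$
Taking $\lambda=1$ shows that $n_i$ has $L^{2d}$ norm $O(d)$. Taking $\lambda=\log(1/\eta)$ shows that $k_i$, whose mean is at most $C\eta d$, has $L^{2d}$ norm $o(d)$.

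The first term in the bound for $\xi_i$ thus has $L^d$ norm $O(\sqrt\eta)$. For the second, bound $\max_{j\sim i}y_j^d$ by $\sum_{j\sim i}y_j^d$. Conditioning on $j\sim i$ increases $n_i$ and $k_i$ by at most one. So the $d$th moment of the second term is at most
$$\frac{Cd}N\sum_jy_j^d\;E\left[\Big(1+\frac{n_i+1}d\Big)^d\Big(\frac{k_i+1}d\Big)^d\right]\le Cd\,\{o(1)\}^d,$$
by the Cauchy–Schwarz inequality. Hence $(E\xi_i^d)^{1/d}=o(1)$ uniformly in $i$, and $\|\xi\|_{(d)}=o_P(1)$ by Markov's inequality.

On $\mathcal G$, (A.7) and (A.8) give $x_i\le o(1)+C\xi_i(1+\|x\|_{(d)})$ for all $i$. Taking the norm $\|\cdot\|_{(d)}$ of both sides proves (A.4).

For any $\epsilon'>0$, at most $N(\|x\|_{(d)}/\epsilon')^d$ nodes have $x_i>\epsilon'$. By the Chernoff and Markov inequalities, there is a constant $C_\beta$ such that $o_P(Ne^{-\beta d})$ nodes have $w_i>C_\beta d$. Recall that $\sqrt NX_i=\sqrt{w_i/d}\,\Psi_i$, and apply (A.3). For every fixed $\epsilon''>0$, with probability tending to one, all but $Ne^{-\beta d}$ nodes satisfy
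$$c_0\le\frac{w_i}d\le C_\beta,\qquad\Big|\sqrt NX_iO-\sqrt{\frac d{w_i}}\,S_i\Big|\le\epsilon''.\tag{A.9}$$

*Step 5: The $K$-means step.* Multiplication by $O$ preserves lengths and distances. By (A.2), the rows that are clustered are within $o(1)$, in mean square, of the points $z_{a(i)}$. Here $z_a=\Pi_a/\sqrt{\Pi(a,a)}$ for Het-RSC. For Het-SC, after scaling the rows by $\sqrt N$, $z_a=\Pi_a/\sqrt{\pi_a}$.

The optimal $K$-means cost is therefore $o(N)$. Each sub-block has order $N$ nodes, so each $z_a$ is within $o(1)$ of a centroid. The $K$ points $z_a$ of a type are separated, so this labels the $K$ centroids of that type. The labeling misclusters $o(N)$ nodes and is therefore the best one.

Every row is assigned to a nearest centroid, and the rows in (A.9) are bounded. For Het-RSC, the assigned $b$ thus maximizes $\langle\sqrt NX_iO,z_b\rangle$ up to $o(1)$. For Het-SC, it maximizes $2\langle\sqrt NX_iO,z_b\rangle-|z_b|^2$ up to $o(1)$. Finally, $\langle S_i,\Pi_b\rangle=S(i,b)$ because $B^+\Pi=B^+$. Taking $\epsilon''$ small in (A.9) gives (5.2) and (5.3). ∎

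### A.2. Proof of Theorem 2

Call a set of ordered pairs of adjacent types a *transversal* if its first coordinates are distinct and its second coordinates are distinct. A fractional matching gives a transversal of the same size: use each edge in both directions, and orient each cycle.

Conversely, a largest transversal splits into disjoint directed cycles and paths. No path has an odd number $k$ of arcs, since its alternate edges would cover $k+1$ types and give a larger transversal. Keep the loops and odd cycles, and take alternate edges, of either parity, on the paths and even cycles. This gives a fractional matching of the same size that contains any prescribed pair. So the largest transversals have size $\nu$, and a link kind is active exactly when it occurs in one of them.

By König's theorem, the nonzero blocks of $Q$ are covered by $\nu$ block rows and block columns. Hence $m\le K\nu$.

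Let $f(B)$ be the sum of the squares of all minors of $B$ of order $K\nu$, with the entries treated as separate variables. At any matrix of rank $K\nu$,
$$B^+(b,a)=\frac1{2f(B)}\,\frac{\partial f}{\partial B(a,b)}.\tag{A.10}$$
To see this, note that $f$ is unchanged by orthogonal transformations on either side, by the Cauchy–Binet formula. We may thus take $B$ diagonal. Only one minor is then nonzero, and (A.10) is the formula for the derivative of a determinant.

(a) Let $\{s,t\}$ be inactive. A transversal that avoids first coordinate $s$ and second coordinate $t$ has size at most $\nu-2$. By König's theorem, there is a cover of the permitted blocks by $\nu$ block rows and columns that includes both block row $s$ and block column $t$. It consists of $K\nu$ ordinary rows and columns, which we call lines.

Restrict $f$ to matrices with the zero pattern of the schema. A term of a minor uses $K\nu$ entries in distinct rows and columns. Every entry lies on a line, and every line contains at most one entry. So no entry lies on two lines, and none lies in block $(s,t)$. The restricted polynomial therefore involves only the active blocks. The claims about $B^+$ follow from (A.10), and the claim about $\Pi$ follows from $\Pi_{tt}=\sum_sB_{ts}B^+_{st}$.

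(b) Assumption (A2) fails only on a proper algebraic subset. Let $\{s,t\}$ be active. By (A.10), both $f(B)$ and $f(B)^K\det(B^+_{st})$ are given by polynomials in $B$. These are real analytic functions of $P$ on the open convex cone of permitted matrices. It suffices to find one $P$ at which neither vanishes.

Let $R_0$ be the 0-1 adjacency matrix of a maximum fractional matching containing $\{s,t\}$. It is invertible on the covered types, since an odd cycle has determinant 2. The $(s,t)$ entry of its inverse is 1 for an edge or a loop. For an edge of an odd cycle it is $1/2$, by symmetry.

Choose $P$ so that $Q$ equals $R_0\otimes I_K$ plus $\delta$ in every permitted position, and let $\delta\downarrow0$. On covered types, $\omega_a$ has a finite positive limit. On uncovered types, $\omega_a=O(\delta^{-1/2})$. By maximality, no link kind has both ends uncovered. Thus $B$ converges to a positive diagonal rescaling of $R_0\otimes I_K$, which has rank $K\nu$. By (A.10), $B^+_{st}$ converges to a nonsingular diagonal matrix. Any small $\delta$ gives the required $P$. ∎

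### A.3. Proof of Theorem 3

In a nonsingular balanced model, $\Pi=I$ and $\pi_b$ is constant within a type. By the degree bounds in (A.9), Het-SC then also comes within any fixed $\epsilon$ of maximizing (5.2). We may therefore use (5.2) in both cases.

Let $i$ belong to sub-block $a$ of type $t$, and let $b\ne a$ have the same type. Write $u_c=u^{ab}_c$, and let $n_{ic}$ count the links from $i$ to sub-block $c$. The value of (5.2) at $a$, minus its value at $b$, is
$$Z_i^b=\frac1d\sum_cu_cn_{ic}.$$
By (A2), the Cauchy–Schwarz inequality for the rows $\Pi_a$ and $\Pi_b$ is strict. Hence
$$\sum_c\pi_cP(a,c)u_c=\frac1{\omega_a}\left\{\sqrt{\Pi(a,a)}-\frac{\Pi(a,b)}{\sqrt{\Pi(b,b)}}\right\}>0,$$
and likewise $\sum_c\pi_cP(b,c)u_c<0$. So $u_c$ takes both signs on the types adjacent to $t$. The supremum in (6.1) is therefore positive and attained.

The $n_{ic}$ are independent binomial variables, and $d/N\to0$. For every real $x$,
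$$\frac1d\log Ee^{-xdZ_i^b}\to-\sum_c\pi_cP(a,c)(1-e^{-xu_c}).$$
By the Gärtner–Ellis theorem, for $y$ near zero,
$$\Pr(Z_i^b\le y)=\exp\{-(J_{ab}(y)+o(1))d\}.\tag{A.11}$$
The function $J_{ab}$ is continuous near zero, because $u_c$ takes both signs. Its value at zero is the supremum in (6.1).

Apply Theorem 1 with $\beta=I_t+1$. A misclustered node that is not exceptional has $Z_i^b\le\epsilon$ for some $b$. Markov's inequality and (A.11), with $\epsilon$ small, give part (b) and the upper bound in part (a).

For the lower bound, take $a,b$ attaining the minimum in (6.1). A node of $a$ with $Z_i^b\le-2\epsilon$ is misclustered unless it is exceptional. Let $q$ be the probability of this inequality. Under the hypothesis of (a), $Nq\to\infty$ when $\epsilon$ is small.

The events for two nodes $i,j\in a$ are independent given $A(i,j)$. One link changes $Z_i^b$ by $O(1/d)$, so by (A.11) the conditional probabilities are $qe^{o(d)}$. The covariance of the two events is thus at most $C(d/N)q^2e^{o(d)}$. This is $o(q^2)$, since $d=O(\log N)$. By Chebyshev's inequality, there are $(1+o_P(1))\pi_aNq$ such nodes. The exceptional nodes are negligible in comparison, and letting $\epsilon\downarrow0$ completes the proof. ∎

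### A.4. Proof of Theorem 4

Since $Q$ is nonsingular, $\nu=T$ and Theorem 2(a) applies.

(a) Only the term of $s$ remains in (6.3). Its coefficient is positive because $g_{st}=1$, so $I_t=I_{ts}$. If $s$ is adjacent only to $t$, every fractional matching that covers $s$ has $\{s,t\}$ as a component. In a forest, fractional matchings are ordinary matchings, and at most one of them covers all types.

(b) For $t=1$, we have $R^{-1}(1,1)=R(2,2)/\det R$ and $R^{-1}(2,1)=-R(1,2)/\det R$. At most one of these is positive. So at most one term of (6.3) is positive, and $I_1\le\max_sI_{1s}$. Under the additional condition, the term with $s=2$ is strictly negative for $x>0$. The supremum is attained and $I_{11}>0$, so $I_1<I_{11}$. The case $t=2$ is the same.

(c) If $I_t=I_t^*$, some $x_t>0$ maximizes every term of (6.3). This means that, for each adjacent $s$,
$$2x_t\rho_t\,g_{st}=\rho_s\rho_tr_{st}\log(1+r_{st}/p_{st}).$$
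The right side is positive and symmetric in $s$ and $t$, and $g$ is symmetric. Hence $x_t\rho_t$ is constant on the connected schema. Now sum over $s$ and use (6.2).

(d) Expanding the determinant gives
$$g_{st}=\frac1{\det R}\sum_{\phi:\,\phi(s)=t}\mathrm{sgn}(\phi)\prod_uR(u,\phi(u)),$$
where $\phi$ runs over the permutations that map each type to an adjacent one. If they all have the same sign, then $g_{st}\ge0$.

Conversely, suppose the shares are always nonnegative. By (6.2), they lie in $[0,1]$. The derivative of $\log|\det R|$ with respect to $\log R(s,t)$ is $2g_{st}$, or $g_{tt}$ for a loop, and is therefore bounded. So $\det R$ cannot reach zero on the cone of symmetric matrices that are positive on the link kinds, and it has constant sign there.

A permutation whose cycles have length two or odd length corresponds to a fractional matching. Its sign is that of the determinant of the 0-1 matrix of this matching, which lies in the closure of the cone. All such permutations therefore have the same sign. A cycle of length $4k+2$ can be replaced by $2k+1$ transpositions without changing the sign.

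It remains to exclude a permutation with a cycle of length $4k$. If there is one, replace its other even cycles by transpositions. Give the edges of the chosen cycle the values 1 and 2 alternately, and give all other edges of the permutation the value 1. The resulting symmetric matrix is nonsingular, since the chosen cycle has determinant $(1-4^k)^2$. The edges of value 1 on that cycle have share $1/(1-4^k)<0$. By continuity, a negative share also occurs inside the cone, which is a contradiction. ∎
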